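\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Lind}{\operatorname{Lind}}
\newcommand{\Dep}{\operatorname{Dep}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bL}{\bar{\mathcal{L}}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
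\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the learnability classification\\ for local Lindbladians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flammia, Sinha, and Tong determined which coefficients of a local Lindbladian can be learned with trusted single-qubit gates when state preparation and measurement (SPAM) are noisy and uncalibrated. We give a short, self-contained proof of their classification and of the accompanying learning guarantee. For the unlearnable components, we write down a generator on which all of them are pure exponentials along one gauge direction. Generic gauge dependence and an ambiguity independent of system size are both read off from this formula. For the learnable components, we replace three protocols by one, which takes logarithms of $2\times2$ matrices. The simpler arguments also give stronger bounds. A single pair of indistinguishable models disagrees on all unlearnable components at once, by an explicit amount. All learnable components on $N$ qubits are estimated with $\Or(\epsilon^{-2}\log(N/\delta))$ experiments, which removes a factor $\log^4(2/\epsilon)$.
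\end{abstract}

\tableofcontents

\section{Introduction}

The Markovian dynamics of $N$ qubits is specified by a Lindbladian
\begin{equation}
\label{eq:lindbladian}
\cL[\rho]=-i\sum_{V\ne I}h_V[V,\rho]
+\sum_{U,V\ne I}\alpha_{U,V}\Bigl(U\rho V-\tfrac12\{VU,\rho\}\Bigr),
\end{equation}
where $U,V$ run over Pauli strings, the $h_V$ are real, and the Kossakowski matrix $(\alpha_{U,V})$ is positive semidefinite. Characterizing a device means estimating the numbers $h_V$, $\Re\alpha_{U,V}$, and $\Im\alpha_{U,V}$, called its \emph{components}.

Unknown state-preparation-and-measurement (SPAM) noise limits this task. One may conjugate $\cL$ by an invertible map that commutes with the available controls, and compensate in the initial state and the measurement. Such a \emph{gauge transformation} alters the components without altering any data. Flammia, Sinha, and Tong~\cite{FST} found exactly which components escape this obstruction when single-qubit gates are trusted, and showed how to learn them efficiently.

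Their proof has many stages. A parity count of Pauli phases identifies the gauge-dependent components. An analyticity argument yields local examples, which are glued with geometrically decreasing weights to prevent cancellation. The remaining components are learned by three protocols, one using non-Clifford rotations and another using Chebyshev differentiation. The classification itself is very simple to state, which suggests the following question:
\begin{quote}
\emph{Can one explicit example account for everything that is unlearnable, and one protocol for everything that is learnable?}
\end{quote}

\subsection{Our results}

The answer is yes. We prove Theorems~1 and~2 of Ref.~\cite{FST}, including their formal versions, without using any result of that paper as an input. Below, $\sk$ bounds the size of the interacting patches of qubits, and $\sd$ bounds the number of other patches that each one meets.

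\paragraph{Gauge freedom and identifiability.}
The first theorem is the classification.

\begin{theorem}[Informal version of Theorems~\ref{thm:ambient}, \ref{thm:generic}, and~\ref{thm:width}]
The components that no local depolarizing gauge transformation can change are precisely:
\begin{enumerate}
\item (Diagonal) $\alpha_{U,U}$;
\item (Type I) $\Re\alpha_{U,V}$, if $U,V$ disagree at just one qubit and neither is $I$ there;
\item (Type II) $\Im\alpha_{U,V}$, if $U,V$ disagree at just one qubit and one of them is $I$ there, together with $h_V$ for $V$ of weight one.
\end{enumerate}
For almost every Lindbladian with a given support pattern, arbitrarily small physical gauge transformations change all other allowed components. Moreover, each support pattern carries two experimentally indistinguishable models in which all these components differ by at least $(4e)^{-\sk}/(\sd+1)$.
\end{theorem}

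The new ingredient is the generator in Eq.~\eqref{eq:witness}. When every qubit is given the same gauge parameter $t$, its coefficient of $U\rho V$ becomes a power of $i$ times
\[
e^{-wt}\pm i\,e^{-(w-1)t},
\]
where $w\ge1$ is the number of qubits at which $U$ and $V$ disagree. Both parts of this number move if $w\ge2$, and one moves if $w=1$. The phases do not depend on the patch carrying the generator, so copies on overlapping patches can simply be added.

\paragraph{Efficient learning of the invariants.}
The second theorem shows that gauge freedom is the only obstruction.

\begin{theorem}[Informal version of Theorem~\ref{thm:learning}]
For fixed $\sk,\sd$ and nonvanishing local SPAM visibility, one protocol estimates all diagonal, Type~I, and Type~II components to error $\epsilon$ with probability at least $1-\delta$. Its number of experiments and total evolution time are $\Or(\epsilon^{-2}\log(N/\delta))$, and it uses $\Or(N\epsilon^{-3}\log(N/\delta))$ single-qubit Clifford gates.
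\end{theorem}

All three classes are linear combinations of entries of the same $2\times2$ blocks $B$ of the Pauli transfer matrix. A partial twirl gives access to $e^{\tau B}$ at one fixed time $\tau$, and we take its logarithm. Table~\ref{tab:comparison} compares the two proofs. Ref.~\cite{FST} has a separate result on Hamiltonian coefficients at the boundary of the physical set, which we do not treat.

\subsection{Related work on gauge freedom and learning techniques}

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{0.21\linewidth}p{0.39\linewidth}p{0.31\linewidth}}
\toprule
\textbf{Step} & \textbf{Ref.~\cite{FST}} & \textbf{This work}\\
\midrule
Classification & Phase parity and generic noncancellation (Thm.~13) & A one-qubit table and an explicit generator\\
Physical genericity & Convexity and zero sets of analytic functions (Prop.~16, Cor.~17) & Convexity and one derivative\\
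Constant ambiguity & Compactness, patch coloring, and geometric weights (Thm.~18) & A sum with equal weights\\
Size of the ambiguity & Nonexplicit and exponentially small in $\sd$, one component at a time & $(4e)^{-\sk}/(\sd+1)$, all components at once\\
Learning & Three protocols, with $T$ gates and interpolation (Thms.~25, 27, 29) & One protocol, with a $2\times2$ logarithm\\
Experiments & $\Or(\epsilon^{-2}\log^4(2/\epsilon)\log(N/\delta))$ & $\Or(\epsilon^{-2}\log(N/\delta))$\\
\bottomrule
\end{tabular}
\caption{The main steps of the original proof and their replacements.}
\label{tab:comparison}
\end{table}

\paragraph{The original proof.}
Besides the statements and the model, we keep several ideas from Ref.~\cite{FST}. These are the gauge family and its admissible SPAM, the addition of depolarizing noise to secure positivity, and the convexity argument. The partial twirl is also theirs, as is the observation that its signal is a scalar multiple of a $2\times2$ matrix exponential. They apply it to Type~II components and differentiate the signal at time zero. Our contribution to the algorithm is to recover the whole block at a fixed time, which makes the interpolation and the other two protocols unnecessary.

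\paragraph{Learnability under unknown SPAM.}
The role of Pauli supports in learnability goes back to the pattern transfer graph of Chen \emph{et al.}~\cite{Chen}. Sinha~\cite{Sinha} classified Lindbladian coefficients under trusted multiqubit control. Xu, Liu, and Chen~\cite{XLC} describe the learnable products and ratios of transfer matrix entries of channels and Lindbladians as cycles in such a graph, and give formulas for the gauge-transformed coefficients. The entries we measure are self-loops in their language. They refer to Ref.~\cite{FST} for the classification of individual coefficients, and we know of no other proof of it.

\paragraph{Learning techniques.}
Lemma~\ref{lem:fourier} and its inversion are standard in Lindbladian learning with ideal SPAM~\cite{Arad,Mobus,LTW}; we write the inverse by inclusion--exclusion. Weighted averages over random gates come from character benchmarking and gate-set shadows~\cite{HelsenChar,HelsenShadow}. Ref.~\cite{HelsenShadow} in particular estimates equal-support blocks of a channel. The telescoping bound for random pulses follows Huang, Tong, Fang, and Su~\cite{HTFS}, as in Ref.~\cite{FST}, with a second-order Taylor remainder in place of an all-orders expansion. Matrix logarithms are a familiar way to fit a generator to a snapshot~\cite{Onorati}.

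\section{Preliminaries}

For $S\subseteq[N]$, let $\cP_S$ be the set of tensor products of $I,X,Y,Z$ supported in $S$, and put $\cP=\cP_{[N]}$. We write $|P|=|\supp P|$, and $P\star Q$ for the element of $\cP$ proportional to $PQ$. The strings are orthonormal for $\ip{A}{B}=2^{-N}\Tr[A^\dagger B]$. The symbol $\|\cdot\|$ denotes the operator norm, and $\E$ over a finite set denotes the uniform average.

A superoperator $\cL$ has a $\chi$ matrix and a transfer matrix $T$, defined by
\[
\cL[\rho]=\sum_{U,V\in\cP}\chi_{U,V}\,U\rho V,
\qquad
T_{P,Q}=\ip{P}{\cL[Q]}.
\]
If $\cL$ preserves Hermiticity, then $\chi$ is Hermitian, $T$ is real, and $\cL^\dagger[P]=\sum_QT_{P,Q}Q$. One identity connects the two matrices.

\begin{lemma}[Local Fourier identity]
\label{lem:fourier}
For $U,V\in\cP_S$,
\begin{equation}
\label{eq:fourier}
\E_{Q\in\cP_S}\ip{UQV}{\cL[Q]}=\sum_{R\in\cP_{S^c}}\chi_{UR,VR}.
\end{equation}
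In particular, $\chi_{U,V}=\E_{Q\in\cP}\ip{UQV}{\cL[Q]}$.
\end{lemma}

\begin{proof}
By linearity, take $\cL[\rho]=U'R\rho V'R'$ with $U',V'\in\cP_S$ and $R,R'\in\cP_{S^c}$. The inner product is $2^{-N}\Tr[V(QUU'Q)V'RR']$. A nonidentity string in $\cP_S$ anticommutes with half of $\cP_S$, so $\E_Q[QUU'Q]=\delta_{U,U'}I$. Both sides of \eqref{eq:fourier} therefore equal $\delta_{U,U'}\delta_{V,V'}\delta_{R,R'}$.
\end{proof}

\section{Problem setup}

A \emph{generator} is a Hermiticity-preserving, trace-annihilating superoperator. Every generator has a unique expression \eqref{eq:lindbladian} with $h$ real and $\alpha$ Hermitian. It generates a semigroup of quantum channels if and only if $\alpha\succeq0$~\cite{GKS}, and is then a \emph{Lindbladian}. Since $\sum\alpha_{U,V}VU$ is Hermitian, expanding \eqref{eq:lindbladian} gives
\[
\alpha_{U,V}=\chi_{U,V},\qquad h_V=\Im\chi_{I,V}\qquad(U,V\ne I).
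\]
We may thus work with $\chi$ throughout. We call $\cL$ \emph{normalized} if all $|h_V|,|\alpha_{U,V}|\le1$.

\begin{definition}[Components]
A \emph{component} is one of the real linear functionals $\chi_{U,U}=\Re\chi_{U,U}$ with $U\ne I$, or $\Re\chi_{U,V}$ or $\Im\chi_{U,V}$ with $U\ne V$. Its support is $\supp U\cup\supp V$. The following components are called \emph{protected}:
\begin{enumerate}
\item (Diagonal) $\chi_{U,U}$;
\item (Type I) $\Re\chi_{U,V}$, if $U,V$ disagree only at a qubit $q$ and $I\notin\{U_q,V_q\}$;
\item (Type II) $\Im\chi_{U,V}$, if $U,V$ disagree only at a qubit $q$ and $I\in\{U_q,V_q\}$.
\end{enumerate}
\end{definition}

The omitted entry $\chi_{I,I}=-\sum_{U\ne I}\chi_{U,U}$ is determined by the diagonal components.

\begin{definition}[Support pattern]
A \emph{support pattern} $\sP$ is a family of nonempty subsets of $[N]$, its \emph{patches}. It is $(\sk,\sd)$-\emph{bounded} if each patch has at most $\sk$ qubits and meets at most $\sd$ other patches. Let $\mathcal V_\sP$ be the real span of the generators acting on a single patch, and $\Lind(\sP)$ the set of Lindbladians in $\mathcal V_\sP$. A component or Pauli string is \emph{allowed} if its support lies in a patch. The set of allowed, unprotected components is denoted $\Dep(\sP)$.
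\end{definition}

A superoperator on a patch is extended by the identity map on the other qubits, which pads its $\chi$ matrix with zeros. Hence components that are not allowed vanish on $\mathcal V_\sP$. In a $(\sk,\sd)$-bounded pattern, no qubit lies in more than $\sd+1$ patches. The bounded-degree local Lindbladians of Ref.~\cite{FST} fit this setting, with their term supports as patches.

\begin{definition}[SPAM noise model]
\label{def:spam}
An experiment starts in a fixed unknown state $\rho_0$, alternates evolution under $\cL$ with exact single-qubit gates, and ends with a fixed unknown channel $\mathcal E$ followed by a computational-basis measurement. With $Z_S=\prod_{j\in S}Z_j$, there are constants $r_p,r_m\in(0,1]$ such that
\[
\Tr[Z_S\rho_0]\ge r_p\quad(|S|\le\sk),
\qquad
\ip{P}{\mathcal E^\dagger[P]}\ge r_m\quad(|P|\le\sk).
\]
\end{definition}

\section{Gauge transformations and gauge freedom}

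\subsection{The depolarizing gauge}

For $\theta\in\mathbb R^N$, write $\theta(P)=\sum_{j\in\supp P}\theta_j$ and define
\[
\cS_\theta[P]=e^{-\theta(P)}P,
\qquad
\cL_\theta=\cS_\theta\circ\cL\circ\cS_\theta^{-1}.
\]
Then
\begin{equation}
\label{eq:gauge}
T_{P,Q}(\cL_\theta)=e^{\theta(Q)-\theta(P)}\,T_{P,Q}(\cL).
\end{equation}
The map $\cS_\theta$ is a tensor product of single-qubit maps that preserve trace and Hermiticity and commute with unitary conjugation. So the gauge acts patch by patch, preserves $\mathcal V_\sP$, and commutes with all trusted gates. We write $\one=(1,\dots,1)$.

\begin{remark}[Indistinguishability]
\label{rem:spam}
For $\theta\in[-1,1]^N$, pair $\cL_\theta$ with $\rho_0=\cS_{2\one+\theta}[|0^N\rangle\langle0^N|]$ and $\mathcal E=\cS_{2\one-\theta}$. Both maps are products of depolarizing channels, and Definition~\ref{def:spam} holds with $r_p=r_m=e^{-3\sk}$. In any experiment, the factors $\cS_\theta^{\pm1}$ pass through the gates and cancel. All such models for which $\cL_\theta$ is a Lindbladian therefore produce the same data.
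\end{remark}

\subsection{Invariant and dependent components}

A component $f$ is \emph{universally gauge invariant} if $f(\cL_\theta)=f(\cL)$ for all generators $\cL$ and all $\theta$. Call two Pauli strings \emph{partners} if they have the same support and disagree at exactly one qubit. The next lemma will be used both for invariance and for learning.

\begin{lemma}[Protected components]
\label{lem:protected}
Let $f=\pi\chi_{U,V}$ be protected, where $\pi\in\{\Re,\Im\}$. For $Q\in\cP$ and $P=U\star Q\star V$, there is a constant $c\in\{0,\pm1\}$ such that every generator satisfies
\[
\pi\ip{UQV}{\cL[Q]}=c\,T_{P,Q},
\]
and $c=0$ unless $P$ and $Q$ are equal or partners. In particular, $f$ is universally gauge invariant.
\end{lemma}

\begin{proof}
Write $UQV=\phi P$ with $\phi\in\{\pm1,\pm i\}$, so that $c=\pi\bar\phi$. Wherever $U_j=V_j$, the $j$th factor of $UQV$ is $\pm Q_j$. This settles the diagonal case.

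In the other cases, one qubit $q$ remains. Exchanging $U$ with $V$ conjugates $\phi$, and cyclically permuting $X,Y,Z$ preserves their multiplication table. We may therefore take $(U_q,V_q)=(X,Y)$ for Type~I and $(I,Z)$ for Type~II:
\[
\begin{array}{c|cccc}
Q_q & I & X & Y & Z\\ \hline
XQ_qY & iZ & Y & X & -iI\\
IQ_qZ & Z & -iY & iX & I
\end{array}
\]
Type~I selects the real phases in the first row, and Type~II the imaginary phases in the second. In both cases $\{P_q,Q_q\}=\{X,Y\}$, so $P$ and $Q$ are partners.

By Lemma~\ref{lem:fourier}, $f$ is thus a combination of entries $T_{P,Q}$ with $\supp P=\supp Q$. These are fixed by \eqref{eq:gauge}.
\end{proof}

We now construct a generator on which all other components move. For each $W\in\cP\setminus\{I\}$, fix once and for all a weight-one string $A_W$ that anticommutes with $W$. Then $iWA_W$ is, up to a real sign, a Pauli string with the same support as $W$. On the qubits of a nonempty set $C$, define
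\begin{equation}
\label{eq:witness}
\cK_C[\rho]=2^{|C|}\sum_{W\in\cP_C\setminus\{I\}}
\Bigl(W\Tr[\rho]+iWA_W\Tr[A_W\rho]\Bigr).
\end{equation}
This is a generator, because $W$ and $iWA_W$ are Hermitian and traceless.

\begin{lemma}[An explicit gauge orbit]
\label{lem:witness}
The $\chi$ matrix of $(\cK_C)_\theta$ has zero diagonal. For distinct $U,V\in\cP_C$ and $W=U\star V$,
\begin{equation}
\label{eq:orbit}
\chi_{U,V}\bigl((\cK_C)_\theta\bigr)
=\ip{UV}{W}\Bigl(e^{-\theta(W)}\pm i\,e^{\theta(A_W)-\theta(W)}\Bigr),
\end{equation}
with the plus sign exactly when $A_W$ commutes with $V$. Consequently, every unprotected component $f$ has a sign $s_f$ and an integer $m_f\ge1$ such that
\begin{equation}
\label{eq:exponential}
f\bigl((\cK_C)_{t\one}\bigr)=s_f\,e^{-m_ft}
\end{equation}
for all $t\in\mathbb R$ and every $C$ containing the support of $f$.
\end{lemma}

\begin{proof}
Work on the qubits of $C$. By Lemma~\ref{lem:fourier}, for a string $Q$ and an operator $O$, the map $\rho\mapsto2^{|C|}O\Tr[Q\rho]$ has $\chi_{U,V}=\ip{UQV}{O}$. The two terms of \eqref{eq:witness} indexed by $W$ therefore contribute
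\[
\ip{UV}{W}
\qquad\text{and}\qquad
\ip{UA_WV}{iWA_W}=\pm i\ip{UVA_W}{WA_W}=\pm i\ip{UV}{W}.
\]
Both vanish unless $W=U\star V$. By \eqref{eq:gauge}, the gauge multiplies them by $e^{-\theta(W)}$ and $e^{\theta(A_W)-\theta(W)}$. This gives the zero diagonal and \eqref{eq:orbit}.

Put $\theta=t\one$ and $w=|W|$. Since $\ip{UV}{W}$ is a power of $i$, the real and imaginary parts of \eqref{eq:orbit} are $\pm e^{-wt}$ and $\pm e^{-(w-1)t}$ in some order. Neither the order nor the signs depend on $C$. This proves \eqref{eq:exponential} for $w\ge2$. For $w=1$, one of the two parts is protected. By Lemma~\ref{lem:protected} it is the constant one, so the other is $\pm e^{-t}$.
\end{proof}

The three classification theorems follow directly.

\begin{theorem}[Classification among all generators]
\label{thm:ambient}
A component is universally gauge invariant if and only if it is protected. For an unprotected component $f$, the generators with $f(\cL_\theta)=f(\cL)$ for all $\theta$ form a proper linear subspace.
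\end{theorem}

\begin{proof}
Protected components are invariant by Lemma~\ref{lem:protected}. For an unprotected one, the stated conditions are linear in $\cL$, and $\cK_{[N]}$ violates them by \eqref{eq:exponential}.
\end{proof}

To pass to physical generators, we use the depolarizing Lindbladian
\[
\cD_C[\rho]=\sum_{P\in\cP_C\setminus\{I\}}(P\rho P-\rho).
\]
Its Kossakowski matrix on $C$ is the identity. Its $\chi$ matrix and transfer matrix are both diagonal, and in particular $(\cD_C)_\theta=\cD_C$.

\begin{theorem}[Generic dependence among physical Lindbladians]
\label{thm:generic}
Let $\sP$ be any support pattern, and let $\Omega$ be either $\Lind(\sP)$ or its subset of normalized elements. There is a set $\Omega_0\subseteq\Omega$, open in $\mathcal V_\sP$ and dense in $\Omega$, with $\Omega\setminus\Omega_0$ of Lebesgue measure zero in $\mathcal V_\sP$, that has the following property. For each $\cL\in\Omega_0$ and all sufficiently small $t\ne0$,
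\[
\cL_{t\one}\in\Omega
\qquad\text{and}\qquad
f(\cL_{t\one})\ne f(\cL)\quad\text{for all }f\in\Dep(\sP).
\]
\end{theorem}

\begin{proof}
The set $\Omega$ is convex. Every Kossakowski matrix arising in $\mathcal V_\sP$ vanishes outside the principal submatrix indexed by the allowed nonidentity strings. For $\sum_{C\in\sP}\cD_C$ this submatrix is positive definite, so a small positive multiple of this sum lies in the interior of $\Omega$ in $\mathcal V_\sP$. As for any convex set with an interior point, the interior is dense in $\Omega$ and the boundary has measure zero.

For $f\in\Dep(\sP)$, the linear functional $\dot f(\cL)=\frac{d}{dt}f(\cL_{t\one})\big|_{t=0}$ is nonzero on $\mathcal V_\sP$ by \eqref{eq:exponential}. Let $\Omega_0$ be the interior of $\Omega$ with the finitely many hyperplanes $\ker\dot f$ removed. It is open, dense, and of full measure. For $\cL\in\Omega_0$, continuity keeps $\cL_{t\one}$ in $\Omega$ for small $t$, and each $f(\cL_{t\one})$ has nonzero derivative at $t=0$.
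\end{proof}

\begin{theorem}[System-size-independent gauge width]
\label{thm:width}
Let $\sP$ be $(\sk,\sd)$-bounded, and set
\[
\cL_*=\frac1{\sd+1}\sum_{C\in\sP}\bigl(\cD_C+\lambda\cK_C\bigr),
\qquad
\lambda=\tfrac12(4e)^{-\sk}.
\]
For all $\theta\in[-1,1]^N$, the generator $\cL_{*,\theta}$ is a normalized element of $\Lind(\sP)$. Moreover,
\[
\bigl|f(\cL_{*,\one})-f(\cL_{*,-\one})\bigr|\ \ge\ \eta:=\frac{(4e)^{-\sk}}{\sd+1}
\qquad\text{for all }f\in\Dep(\sP).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:orbit}, each $\chi$ entry of $\lambda(\cK_C)_\theta$ has modulus at most $2e^{\sk}\lambda=4^{-\sk}$. The Kossakowski matrix of $\cD_C+\lambda(\cK_C)_\theta$ on $C$ has unit diagonal and fewer than $4^\sk$ columns. It is thus diagonally dominant, hence positive semidefinite. So each transformed summand is a normalized Lindbladian. At most $\sd+1$ summands contribute to any coefficient, which proves the first claim.

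If $n\ge1$ patches contain the support of $f\in\Dep(\sP)$, then \eqref{eq:exponential} gives
\[
f(\cL_{*,t\one})=\frac{n\lambda}{\sd+1}\,s_f\,e^{-m_ft}.
\]
The second claim follows from $e^{m_f}-e^{-m_f}>2$.
\end{proof}

By Remark~\ref{rem:spam}, the gauge changes in Theorems~\ref{thm:generic} and~\ref{thm:width} can be hidden in admissible SPAM. In particular, $\cL_{*,\one}$ and $\cL_{*,-\one}$ then give identical data. However many experiments it uses, no estimator of an $f\in\Dep(\sP)$ has error below $\eta/2$ with probability above $1/2$ on both models.

\section{Efficient learning of the gauge-invariant components}

Fix a known $(\sk,\sd)$-bounded pattern $\sP$ and an unknown normalized $\cL\in\Lind(\sP)$. Implicit constants depend only on $\sk,\sd,r_p,r_m$. Each pair $P,P'$ of allowed partners defines a \emph{block}
\[
B=\begin{pmatrix}T_{P,P}&T_{P,P'}\\ T_{P',P}&T_{P',P'}\end{pmatrix}
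\]
of the transfer matrix of $\cL$. There are $\Or(N)$ blocks. We show that they determine the protected components, that twirling isolates them, and that they can be measured despite SPAM.

\subsection{Recovering components from blocks}

\begin{lemma}
\label{lem:recover}
Every allowed protected component is a known linear combination of block entries, with weights of total absolute value at most $(\sd+1)4^\sk$.
\end{lemma}

\begin{proof}
For any pair $U,V$, let $\gamma_{U,V}$ be the quantity \eqref{eq:fourier} with $S=\supp U\cup\supp V$. Then
\begin{equation}
\label{eq:inversion}
\chi_{U,V}=\sum_{R\in\cP_{S^c}}(-1)^{|R|}\,\gamma_{UR,VR}.
\end{equation}
Indeed, for $R'\in\cP_{S^c}$, the entry $\chi_{UR',VR'}$ occurs in $\gamma_{UR,VR}$ exactly when $R$ is the restriction of $R'$ to a subset of $\supp R'$. Its total weight is $\sum_{J\subseteq\supp R'}(-1)^{|J|}$, which vanishes unless $R'=I$.

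Let $\pi\chi_{U,V}$ be allowed and protected. A term of \eqref{eq:inversion} vanishes unless $S\cup\supp R$ lies in a patch. Since $S\ne\varnothing$, at most $(\sd+1)4^\sk$ terms remain. For each of them $\pi\chi_{UR,VR}$ is also protected. By Lemma~\ref{lem:protected}, $\pi\gamma_{UR,VR}$ is an average of zeros and terms $\pm T_{P,Q}$, where $P,Q$ are allowed and are equal or partners. Finally, $T_{I,I}=0$ and every allowed $Q\ne I$ has a partner, so only block entries occur.
\end{proof}

\subsection{Isolating blocks by a partial twirl}

Color the qubits so that distinct qubits have different colors whenever they lie in the same patch or in two intersecting patches. A greedy coloring uses at most $\sk(\sd+1)^2$ colors. A \emph{setting} consists of a color class $M$ and an axis $\sigma\in\{X,Y,Z\}$, so there are $\Or(1)$ settings. Given a setting, let $R$ be uniform among the strings with $R_j\in\{I,\sigma\}$ for all $j\in M$. With $\mathcal R[\rho]=R\rho R$, define
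\[
\Phi_s=\E_R\bigl[\mathcal R\circ e^{s\cL}\circ\mathcal R\bigr],
\qquad
\bL=\E_R\bigl[\mathcal R\circ\cL\circ\mathcal R\bigr].
\]
The channel $\Phi_s$ is implemented by random single-qubit pulses, and $\bL$ is a Lindbladian. Partners satisfy $P\star P'=\sigma_q$ for a unique axis $\sigma$ and qubit $q$. We assign their block the setting formed by $\sigma$ and the color class of $q$.

\begin{lemma}
\label{lem:twirl}
Let $g=2\sk(\sd+1)16^\sk$, and let $B$ be the block of $P,P'$. Then $\|B\|\le2g$. In the setting assigned to $B$, for all $\tau>0$ and integers $r\ge1$,
\[
\bigl|T_{Q,Q'}(\Phi_{\tau/r}^{\,r})-(e^{\tau B})_{Q,Q'}\bigr|\le\frac{2g^2\tau^2}{r}
\qquad\text{for }Q,Q'\in\{P,P'\}.
\]
\end{lemma}

\begin{proof}
Assign each nonzero term of \eqref{eq:lindbladian} to one patch containing its support, giving $\cL=\sum_C\cL_C$. A patch receives at most $16^\sk$ terms, so $\|\cL_C^\dagger[O]\|\le2\cdot16^\sk\|O\|$. Also $\cL_C^\dagger[O]=0$ if $O$ acts trivially on $C$. If $O$ acts on at most $\sk$ qubits, at most $\sk(\sd+1)$ of the operators $\cL_C^\dagger[O]$ are nonzero, and each acts on at most $2\sk$ qubits. Applying this count twice gives
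\begin{equation}
\label{eq:local}
\|\cL^\dagger[O]\|\le g\|O\|,
\qquad
\|(\cL^\dagger)^2[O]\|\le2g^2\|O\|.
\end{equation}
In particular, the entries of $B$ have modulus at most $g$, and $\|B\|\le2g$.

Conjugation by $\mathcal R$ multiplies any entry $T_{Q,Q'}$ by the commutation sign of $R$ with $Q\star Q'$. Averaging keeps the entry if $Q\star Q'$ is a product of operators $\sigma_j$ with $j\in M$, and removes it otherwise. Now let $Q\in\{P,P'\}$, and let $C$ be a patch containing $\supp P$. If $T_{Q,Q'}\ne0$, then $Q'$ occurs in $\cL^\dagger[Q]$, so $Q\star Q'$ is supported on the patches that meet $C$. By the coloring, $q$ is the only qubit of $M$ in these patches. The surviving entries thus have $Q\star Q'\in\{I,\sigma_q\}$, that is,
\[
\bL^\dagger[Q]=\sum_{Q'\in\{P,P'\}}B_{Q,Q'}\,Q'.
\]
So $\bL^\dagger$ preserves the plane $\Pi=\operatorname{span}\{P,P'\}$, and the corresponding block of $e^{\tau\bL}$ is $e^{\tau B}$.

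It remains to compare $\Phi_s^r$ with $e^{\tau\bL}$, where $s=\tau/r$. Adjoints of channels contract the operator norm. Hence Taylor's formula with integral remainder gives, for any Lindbladian $\mathcal M$,
\[
\bigl\|e^{s\mathcal M^\dagger}[O]-O-s\mathcal M^\dagger[O]\bigr\|\le\tfrac12s^2\bigl\|(\mathcal M^\dagger)^2[O]\bigr\|.
\]
Let $O\in\Pi$. Each $\mathcal M=\mathcal R\circ\cL\circ\mathcal R$ obeys \eqref{eq:local}, so $\Phi_s^\dagger[O]$ is within $g^2s^2\|O\|$ of $O+s\bL^\dagger[O]$. The same is true of $e^{s\bL^\dagger}[O]$, because $\bL^\dagger$ preserves $\Pi$ and has norm at most $g$ there. In the identity
\[
\bigl((\Phi_s^\dagger)^r-e^{\tau\bL^\dagger}\bigr)[Q]
=\sum_{j=0}^{r-1}(\Phi_s^\dagger)^{r-1-j}\bigl(\Phi_s^\dagger-e^{s\bL^\dagger}\bigr)e^{js\bL^\dagger}[Q],
\]
each $e^{js\bL^\dagger}[Q]$ lies in $\Pi$ and has norm at most one. The sum therefore has norm at most $2rg^2s^2$. Taking the inner product with $Q'$ completes the proof.
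\end{proof}

\subsection{Estimating blocks from experiments}

To probe a channel $\Psi$, draw independent uniformly random products $G_0,G_1$ of single-qubit Clifford gates. Apply $G_0$, then $\Psi$, then $G_1^\dagger$, and measure, obtaining $z\in\{\pm1\}^N$. For strings $Q,Q'$ with a common support $S$ of size at most $\sk$, record
\[
\xi_{Q,Q'}=c_Q(G_1)\,c_{Q'}(G_0)\prod_{j\in S}z_j,
\qquad
c_Q(G)=3^{|S|}\ip{Q}{GZ_SG^\dagger}.
\]
One experiment yields all these variables, and $|\xi_{Q,Q'}|\le9^\sk$.

\begin{lemma}
\label{lem:spam}
We have $\E[\xi_{Q,Q'}]=\mu_S\,T_{Q,Q'}(\Psi)$, where $\mu_S=\ip{Z_S}{\mathcal E^\dagger[Z_S]}\Tr[Z_S\rho_0]\ge r_pr_m$.
\end{lemma}

\begin{proof}
We claim that $\E_G[c_Q(G)\,GOG^\dagger]=\ip{Z_S}{O}\,Q$ for every $O$. It suffices to check Pauli strings. If $O\ne Z_S$, choose a string $R$ that commutes with exactly one of $O$ and $Z_S$. The substitution $G\mapsto GR$ negates the average, which is therefore zero. If $O=Z_S$, the claim holds because $GZ_SG^\dagger$ is, up to sign, uniform among the $3^{|S|}$ strings with support $S$. Now apply the claim to both averages in
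\[
\E[\xi_{Q,Q'}]=\E_{G_0,G_1}\,c_Q(G_1)\,c_{Q'}(G_0)
\Tr\bigl[G_1\mathcal E^\dagger[Z_S]G_1^\dagger\;\Psi[G_0\rho_0G_0^\dagger]\bigr].
\qedhere
\]
\end{proof}

The factor $\mu_S$ is common to all four entries of a block. It can be measured by taking $\Psi$ to be the identity channel.

\begin{theorem}[SPAM-robust learning]
\label{thm:learning}
Let $0<\epsilon\le1$ and $0<\delta\le1/2$. Under Definition~\ref{def:spam}, all diagonal, Type~I, and Type~II components of $\cL$, including every $h_V$ with $|V|=1$, can be estimated simultaneously to additive error $\epsilon$ with probability at least $1-\delta$. The number of experiments and the total evolution time are $\Or(\epsilon^{-2}\log(N/\delta))$. The only controls are single-qubit Clifford gates, of which there are $\Or(N\epsilon^{-3}\log(N/\delta))$ in total.
\end{theorem}

\begin{proof}
Set
\[
\tau=\frac1{8g},
\qquad
\zeta=\frac{\tau\epsilon}{20(\sd+1)4^\sk},
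\qquad
r=\lceil1/\zeta\rceil.
\]
Run $n$ experiments with the identity channel, and $n$ experiments with $\Psi=\Phi_{\tau/r}^{\,r}$ in each setting. For the block $B$ of $P,P'$, average its four variables $\xi_{Q,Q'}$ over the runs in its setting. Divide by the average of $\xi_{P,P}$ over the identity runs, and call the resulting $2\times2$ matrix $F$. Our estimate is
\[
\widehat B=\frac1\tau\log F=-\frac1\tau\sum_{j\ge1}\frac{(I-F)^j}{j}.
\]
If $F$ is undefined or $\|F-I\|>1/2$, we set $\widehat B=0$.

By Hoeffding's inequality and a union bound, $n=\Or(\zeta^{-2}\log(N/\delta))$ makes all $\Or(N)$ averages accurate to $r_pr_m\zeta$ with probability at least $1-\delta$. Assume this event. By Lemma~\ref{lem:spam}, each entry of $F$ has the form $(T_{Q,Q'}(\Psi)+a)/(1+b)$ with $|a|,|b|\le\zeta$. Since $|T_{Q,Q'}(\Psi)|\le1$, this is within $4\zeta$ of $T_{Q,Q'}(\Psi)$. Lemma~\ref{lem:twirl} adds an error of at most $\zeta$ per entry and gives $\|\tau B\|\le1/4$. Hence
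\[
\|F-e^{\tau B}\|\le10\zeta\le\tfrac16,
\qquad
\|e^{\tau B}-I\|\le e^{1/4}-1<\tfrac13.
\]
Both matrices lie in the ball of radius $1/2$ about $I$. There the logarithm series has Lipschitz constant at most $\sum_{j\ge1}2^{-(j-1)}=2$. Also $\log e^{\tau B}=\tau B$, because $\|\tau B\|<\log2$. Therefore
\[
\|\widehat B-B\|\le\frac{20\zeta}{\tau}=\frac{\epsilon}{(\sd+1)4^\sk}.
\]
Lemma~\ref{lem:recover} now gives every allowed protected component to error $\epsilon$, and those that are not allowed are zero. There are $\Or(n)$ experiments. Each evolves for time at most $\tau$ and uses at most $(2r+2)N=\Or(N/\epsilon)$ gates.
\end{proof}

\section{Conclusion}

The classification of Ref.~\cite{FST} comes down to two computations. Lemma~\ref{lem:protected} expresses the protected components through transfer matrix entries between strings of equal support. The gauge fixes these entries, and SPAM multiplies their signals by a measurable scalar. Lemma~\ref{lem:witness} exhibits one gauge orbit on which all other components move.

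Two quantitative questions remain. We have not optimized the width $(4e)^{-\sk}/(\sd+1)$, and do not know its true dependence on $\sk$ and $\sd$. Our protocol also uses $\Or(1/\epsilon)$ pulse layers per experiment, and it would be useful to know whether the same number of experiments suffices with no control during the evolution.

\end{document}
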